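\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Gradual Disclosure in Allocation with Costly Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal allocates goods without transfers and can check agents' information at a cost. If each agent receives one signal, full information is best for her. Whenever that benchmark uses checks, she does strictly better if agents learn their types gradually and report as they learn. We assume independent types with densities, commitment, and no cost of delay. For disclosure schedules that are fixed in advance and independent across agents, we find exactly how much checking a distribution of interim allocation probabilities requires in the limit of many rounds. This reduces the joint design of information and mechanism to a static program. In the limit, every allocation rule can be implemented so that an agent who is rejected with probability $r$ is checked with probability at most $r\ln(1/r)\le 1/e$. With one agent, we find an optimal design for every number of rounds. Selecting the best $k$ of $n$ i.i.d.\ agents takes $k$ checks with one round, and at most $H=(n-k)\ln\frac{n}{n-k}$ expected checks in the limit. No finite adaptive protocol in which agents know their own experiments uses fewer than $H-\sqrt H$.

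\medskip
\noindent\textbf{JEL classification:} D82, D83.

\noindent\textbf{Keywords:} information design; costly verification; sequential disclosure; Skorokhod embedding.
\end{abstract}

\section{Introduction}

This paper asks how agents should be informed when a principal allocates goods among them without money and can verify their claims at a cost, as in \citet{BDL}. \citet{CHY} added an information designer to this setting. Their designer sends each agent one signal, and they find that nothing serves the principal better than full information. We let the designer also choose \emph{when} an agent learns what. A laboratory that evaluates a startup's product, for instance, can release its findings in stages, and a funder can require a report after each stage. We show that timing alone can remove most of the need for verification, and we determine how much it can remove.

An example conveys the idea. One percent of applicants are unqualified, and the principal wants to accept exactly the others. If applicants know their status, she must check every claim of being qualified, because an unqualified applicant has nothing to lose. She therefore checks $99\%$ of them. Now let the news arrive in two rounds. In the first, $90\%$ of applicants learn that they are qualified. The other $10\%$, who include all the unqualified, are told to wait. Claims made in the first round are checked with probability $0.1$, and claims made in the second are always checked. A waiting applicant is accepted with probability $0.9$ if he is honest, and with probability $0.9$ if he claims early. By the time he learns that he is unqualified, a lie is sure to be caught. The allocation is unchanged and every applicant ends up fully informed, yet only $18\%$ are checked. With more rounds the figure falls toward $0.01\ln 100\approx4.6\%$.

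Our results assume that types are independent and have densities, that the principal commits, and that delay is costless. Until Section \ref{sec:adaptive}, disclosure schedules are fixed in advance and independent across agents.

With a single agent, we find an optimal schedule and mechanism for every number of rounds $T\ge2$ (Proposition \ref{prop:single}). Types above a cutoff are accepted. Types just below it are rejected with a constant probability. Further down, the rejection probability grows as a polynomial of degree $T-1$, capped at one. The polynomial becomes an exponential as $T\to\infty$.

Our main result, Proposition \ref{prop:main}, covers any number of heterogeneous agents and identical goods. It gives an explicit functional $C$ of the distribution of an agent's interim allocation probability. No schedule and mechanism check the agent with probability below $C$. Conversely, any allocation rule can be implemented in $T$ rounds with checking probabilities within $1/T$ of $C$, for all agents at once. The schedule that does this works from the inside out: types with average prospects are informed first, and those with the best and worst prospects last. The principal's problem thus becomes a static choice of allocation rule with cost $C$. For an agent who is rejected with probability $r$, we have $C\le r\ln(1/r)\le1/e$. Moreover, two rounds strictly beat the one-round optimum whenever the latter uses checks.

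Finally, we let the principal choose experiments in response to earlier reports, in any finite protocol in which each agent knows which experiments he is given. An entropy lower bound on checking still holds (Proposition \ref{prop:adaptive}). It shows that adaptivity cannot improve on our single-agent limit, and that our schedules are nearly optimal for selecting the best $k$ of $n$ i.i.d.\ agents when $(n-k)\ln\frac n{n-k}$ is large. For example, excluding the worst of $n$ agents takes $n-1$ checks with one round. It takes at most $2(\sqrt n-1)$ expected checks with two rounds, and $(1+o(1))\ln n$ with many.

After discussing the literature, we present the model in Section \ref{sec:model} and the one-round benchmark in Section \ref{sec:bench}. Section \ref{sec:single} treats a single agent, Section \ref{sec:multi} treats several, and Section \ref{sec:end} concludes. Proofs are in Appendix \ref{sec:proofs}.

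\subsection*{Related literature}

We draw on three lines of work: costly verification, sequential information design, and martingale inequalities.

The allocation model is that of \citet{BDL}. It is extended to several identical goods by \citet{CHL} and to goods of different qualities by \citet{HL}. In these papers agents know their types from the start. The closest paper is \citet{CHY}, whose principal-optimal design problem is our case of one round and one good. \citet{KK} show that a principal gains nothing from concealing her own signal from an informed agent. Timing matters for other reasons in \citet{EV}, where informed agents arrive in sequence, and in \citet{EM}, where an agent gathers evidence about a changing state.

The idea that a receiver can elicit more by controlling the pace of a sender's learning comes from the cheap-talk models of \citet{I15,I16}; see also \citet{Frug}. Pooling distant states early and separating them later appears in \citet{I16} and \citet{GSTW}. Those papers rely on a sender whose preferences depend on the state. Our agents want the good in every state, so incentives must be bought with checks, and the question is how many. \citet{K21} obtains truth-telling by keeping the experiment secret from the sender, which we rule out. For settings with transfers, see \citet{BP} on one-shot design, and \citet{ES} and \citet{Heu} on sequential design.

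The integrand of $C$ is the distribution of the running minimum in the Skorokhod embedding of \citet{Per}; see \citet{HP} and \citet{HK}. Our inside-out schedule is a one-sided, discrete version of that construction. What we add is that incentive compatibility under costly verification leads to this extremal problem. Our entropy bound is in the spirit of the reverse $L\log L$ inequality of \citet{Gun}. The square-root and logarithmic rates parallel those of staged group testing \citep{Dor,Li}, although here a check never covers more than one agent. We prove the martingale facts that we use.

\section{The model}\label{sec:model}

\subsection{Preliminaries}

A principal has $k$ identical goods and faces $n\ge k$ agents, each of whom can use one good. Giving a good to agent $i$ is worth $t_i-R$ to her, where $R$ is her reserve value. The types $t_i$ are independent, and $t_i$ has distribution $F_i$ with a positive density on a compact interval $\Theta_i$. An agent's payoff is his probability of receiving a good. There are no transfers and no discounting.

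Initially nobody knows the types. A \emph{$T$-round schedule} for agent $i$ is a joint distribution of $t_i$ and signals $S_i=(s_i^1,\dots,s_i^T)$, with values in standard Borel spaces, under which $t_i$ has distribution $F_i$. The agent privately observes $s_i^j$ at the start of round $j$. Schedules are commonly known, and the pairs $(t_i,S_i)$ are independent across agents.

The principal can \emph{check} agent $i$ at cost $c_i>0$. As in \citet{CHY}, a check reveals what the agent knows, namely the signals he has received so far. In the schedules we construct, the signals are functions of the type and eventually reveal it, and all checks come at the end. Such a check is exactly that of \citet{BDL}.

\subsection{Mechanisms}

A \emph{mechanism} is a game to which the principal commits. Each round has finitely many stages in which she may randomize, exchange private messages with agents, and check them. After round $T$ she allocates at most $k$ goods. A \emph{design} consists of a schedule for each agent, a mechanism, and a Bayes--Nash equilibrium.

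In a design, let $P_i$ be the probability that agent $i$ receives a good, conditional on $S_i$. We call it his \emph{interim allocation probability}. Let $\bar p_i=\E P_i$, let $r_i=1-\bar p_i$, and let $q_i$ be the ex ante probability that he is checked. Given $S_i$, the outcome is independent of $t_i$. The principal's payoff is therefore at most
\begin{equation}\label{eq:payoff}
\sum_i\big\{\E[(t_i-R)P_i]-c_iq_i\big\},
\end{equation}
with equality if nobody is checked twice.

An \emph{allocation rule} is a measurable map $p:\prod_i\Theta_i\to[0,1]^n$ with $\sum_ip_i\le k$. Each such vector is the vector of marginals of a lottery over sets of at most $k$ agents. A design \emph{implements} $p$ if, at almost every type profile $\mathbf t$, each agent $i$ receives a good with probability $p_i(\mathbf t)$. For an allocation rule we write $P_i=\E[p_i(\mathbf t)\mid t_i]$.

\subsection{Mechanism design and information design}

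Let $V_T$ be the supremum of the principal's payoff over all $T$-round designs. It is nondecreasing in $T$, and we put $V_\infty=\lim_TV_T$. We seek these values and designs that attain or approach them. We drop the index $i$ when discussing one agent.

\section{Benchmark and incentive constraints}\label{sec:bench}

\begin{prop}[\citealp{BDL}; \citealp{CHY}]\label{prop:bench}
Let $T=k=1$. Then $V_1$ is attained by full information together with an optimal favored-agent mechanism. With one agent, $V_1=\max\{\E t-R,\ \E(t-R-c)^+\}$.
\end{prop}

Behind this benchmark is one constraint. An agent can imitate any report, so his chance of receiving a good unchecked cannot exceed the allocation probability of his worst signal. The following lemma is the counterpart for $T$ rounds. Fix an agent, let $\cF_j$ be generated by his first $j$ signals, and let $X$ be the probability, conditional on $S$, that he receives a good without ever being checked.

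\begin{lemma}\label{lem:Z}
In any design there are random variables $1\ge Z_1\ge\dots\ge Z_T\ge X$ such that $Z_j$ is $\cF_{j-1}$-measurable and
\[
Z_j\le\E[P\mid\cF_j]\qquad\text{almost surely, for } j=1,\dots,T.
\]
Moreover, $q\ge\bar p-\E Z_T$.
\end{lemma}

One can think of $Z_j$ as what the agent can secure by starting to lie in round $j$. It is determined before he sees $s^j$, but honesty must match it afterwards. With $T=1$, the lemma gives
\begin{equation}\label{eq:static}
q\ge\bar p-\operatorname{ess\,inf}P.
\end{equation}
With more rounds, the worst case that matters in each round is only the worst news that can arrive in that round.

\section{Principal-optimal information design}\label{sec:single}

Let $\rho(t)$ be the probability that an agent of type $t$ is rejected. Define the convex functions
\[
\ell_T(z)=(T-1)\,z\,\big(z^{1/(T-1)}-1\big)^+\quad(2\le T<\infty),\qquad \ell_\infty(z)=z\ln^+z,
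\]
so that $\ell_T\downarrow\ell_\infty$. For $\E\rho\le y\le1$, let
\begin{equation}\label{eq:kappa}
\kappa_T(\rho,y)=y-\E\rho+y\,\E\,\ell_T(\rho/y),\qquad \kappa_T(0,0)=0 .
\end{equation}

\begin{lemma}\label{lem:kappa}
Let $2\le T<\infty$.
\begin{enumerate}
\item For each agent in any $T$-round design, $q\ge\kappa_T(\rho,y)$ for some $y\in[\E\rho,1]$.
\item Let $n=1$. If $\E\rho\le y\le 1$ and $\rho$ takes values in $\{0\}\cup[y,1]$, then some $T$-round design has rejection rule $\rho$ and $q=\kappa_T(\rho,y)$.
\end{enumerate}
\end{lemma}

In the design of part 2, each type who risks rejection is first pooled with types who are sure to be accepted. The latter are informed a few at a time. The rejection risk of those still waiting rises geometrically, starting from $y$. A claim of good news is checked with probability equal to that risk.

Now let $n=k=1$. For a cutoff $\tau$ and $y\in[0,1]$, define
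\begin{equation}\label{eq:rule}
\rho_{\tau,y}(t)=
\begin{cases}
0&\text{if }t>\tau,\\
y&\text{if }\tau-c\le t\le\tau,\\
\min\Big\{1,\ y\Big(1+\dfrac{\tau-c-t}{Tc}\Big)^{T-1}\Big\}&\text{if }t<\tau-c.
\end{cases}
\end{equation}
For $T=\infty$, the last line is $\min\{1,ye^{(\tau-c-t)/c}\}$. Let $\tau(y)$ be the largest $\tau\le R+c$ such that $\E\rho_{\tau,y}\le y$, and write $\rho_y=\rho_{\tau(y),y}$.

\begin{prop}\label{prop:single}
With one agent and $T\in\{2,3,\dots,\infty\}$,
\[
V_T=\max_{y\in[0,1]}\ \Big\{\E\big[(t-R)(1-\rho_y(t))\big]-c\,\kappa_T(\rho_y,y)\Big\},
\]
and the maximand is concave in $y$. For finite $T$ and a maximizer $y$, the design of Lemma \ref{lem:kappa} for $(\rho_y,y)$ is optimal.
\end{prop}

With one round, the principal can do no better than accept everyone or use the cutoff $R+c$ and check every recipient. With more rounds, the marginal cost of rejecting a type rises with the probability of rejecting him. She therefore grades her rejections by how bad the type is.

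\begin{example}
Let $t$ be uniform on $[0,1]$, $R=0.3$ and $c=0.1$. Then $V_1=\max\{0.2,0.18\}=0.2$, so one-shot information is worthless to the principal. Rejecting the types below $0.2$ would raise the allocation surplus by $0.04$. By Lemma \ref{lem:kappa} with $y=0.2$, four rounds achieve this at cost $0.08\,(5^{1/4}-1)<0.04$. Information thus has value here only if it is released gradually.
\end{example}

\section{Multiple agents}\label{sec:multi}

\subsection{How much checking an allocation requires}

When agents compete, good news need not mean sure acceptance, so the construction of Lemma \ref{lem:kappa} may be unavailable. We ask instead how small a waiting pool can be if it contains everyone with prospects below $x$ and still has average prospects $x$.

Let $P$ be a random variable in $[0,1]$ with mean $\bar p$ and quantile function $Q$. For $x\in[0,\bar p]$, let $l(x)=\Pr(P<x)$, and let $h(x)$ be the largest $h\in[0,1]$ such that
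\[
\int_h^1(Q(u)-x)^+\dd u=\E(x-P)^+ .
\]
It exists because $\E(P-x)^+\ge\E(x-P)^+$. The \emph{pool at level $x$} is the set of quantiles
\[
B(x)=(0,l(x)]\cup(h(x),1),\qquad\text{with mass }m(x)=l(x)+1-h(x).
\]
It consists of the bottom of the distribution and just enough of the top to bring the average up to $x$. Define
\begin{equation}\label{eq:C}
C(P)=\int_0^{\bar p}m(x)\dd x .
\end{equation}

\begin{prop}\label{prop:main}
Let $n$, $k$, $R$, $(F_i)$ and $(c_i)$ be arbitrary.
\begin{enumerate}
\item In every design, $q_i\ge C(P_i)$ for every agent $i$.
\item For every $T\ge2$, every allocation rule is implemented by a $T$-round design in which, for every $i$,
\[
q_i\le\min\Big\{C(P_i)+\frac{\bar p_i}{T},\ \ T\big(r_i^{1-1/T}-r_i\big)\Big\}.
\]
Every agent ends up knowing his type, and in equilibrium only recipients are checked. Moreover, $C(P_i)\le r_i\ln(1/r_i)\le1/e$.
\item The principal's value is
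\begin{equation}\label{eq:V}
V_\infty=\max_p\ \sum_i\big\{\E[(t_i-R)P_i]-c_i\,C(P_i)\big\}.
\end{equation}
The maximum is attained by an allocation rule with each $P_i$ nondecreasing in $t_i$, and $V_\infty-V_T\le k\max_ic_i/T$ for $T\ge2$.
\end{enumerate}
\end{prop}

The design in part 2 uses falling levels $x_1\ge x_2\ge\cdots$ for each agent. In round $j$, he is told to wait if his type lies in the pool at level $x_j$, and is told his type otherwise. If he announces a type in round $j$, he is checked just often enough that he receives a good unchecked with probability $x_j$. Waiting honestly is also worth $x_j$. For a monotone rule, the worst types are hidden among the best, and both learn last.

\begin{cor}\label{cor:two}
If $V_1$ is attained by a design that checks with positive probability, then $V_2>V_1$.
\end{cor}

In particular, the benchmark of Proposition \ref{prop:bench} is strictly improved whenever its favored-agent mechanism checks with positive probability.

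If a design implements a deterministic rule, the probability of winning given $(S_i,t_i)$ equals both the design's $P_i$ and the rule's $P_i$. So $\sum_iC(P_i)$ is exactly the infimum of the expected number of checks over all designs that implement the rule.

\begin{example}
One good is to go to the better of two i.i.d.\ agents. Then $P$ is uniform, $m(x)=1-\sqrt{1-2x}$, and $C(P)=1/6$. The least expected number of checks falls from $1$ with one round to $1/3$ in the limit. With one good and $n$ i.i.d.\ agents, however, $nC(P)\ge n\E(\bar p-P)^+=(1-\frac1n)n^{-1/(n-1)}$, which tends to $1$. The saving vanishes because each agent has little to lose.
\end{example}

\subsection{Adaptive information design}\label{sec:adaptive}

The principal might do better by tailoring each agent's experiments to everyone's reports. An \emph{adaptive protocol} is a game with boundedly many steps and finitely many options at each. At each step the principal, using everything she has seen and possibly randomizing, does one of the following:
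\begin{itemize}
\item sends an agent a private message, or requests one from him;
\item checks an agent, possibly in secret, and sees his signals so far;
\item orders an experiment for an agent. It has finitely many outcomes, whose probabilities depend only on his type and his earlier signals. He is told which experiment is run, and he alone sees the outcome.
\end{itemize}
After all communication has ended, she may make further checks, and these may even reveal the true types. She then allocates the goods.

\begin{prop}\label{prop:adaptive}
In every design, and in every equilibrium of every adaptive protocol,
\[
q_i\ \ge\ \E\Big[\rho_i(t_i)\,\ln^+\frac{\rho_i(t_i)}{r_i}\Big]=\kappa_\infty(\rho_i,r_i),
\]
where $\rho_i(t_i)$ is the probability that type $t_i$ receives no good and $r_i=\E\rho_i$. In particular, with one agent no adaptive protocol yields more than $V_\infty$.
\end{prop}

We draw two consequences for several agents.

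\begin{cor}\label{cor:best}
Let types be i.i.d., let $1\le k<n$, and put $H=(n-k)\ln\frac n{n-k}$. Consider the rule that gives the goods to the $k$ highest types.
\begin{enumerate}
\item With one round, it requires $k$ checks in expectation.
\item With $T\ge 2$ rounds, $T(n-k)\big[(\frac n{n-k})^{1/T}-1\big]$ expected checks suffice. This number tends to $H\le n/e$ as $T\to\infty$.
\item Every design or adaptive protocol that implements it uses at least $H-\sqrt H$ checks in expectation.
\end{enumerate}
\end{cor}

The second consequence is that, with many goods, the explicit rule \eqref{eq:rule} is nearly optimal for any priors and costs. Let $V^*$ be the supremum of the principal's payoff over all designs and adaptive protocols.

\begin{cor}\label{cor:many}
There are $\lambda\ge0$ and, for each agent, a rule that is optimal in Proposition \ref{prop:single} for $T=\infty$ and reserve value $R+\lambda$, with the following property. Implementing these rules in $T$ rounds, with random rationing, yields a payoff whose limit as $T\to\infty$ is at least $\big(1-1/\sqrt{k+3}\big)V^*$.
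\end{cor}

\section{Concluding remarks}\label{sec:end}

One-shot verification is expensive because some agents know from the outset that they have little or nothing to lose. Gradual disclosure makes them commit to reports before they know it. The gain requires that agents cannot learn their types ahead of the schedule, and it should be weighed against any cost of delay.

Two questions remain. First, with several agents we reduce the problem to \eqref{eq:V} but do not solve that program in closed form. One obstacle is that $C$ is not convex.\footnote{On three equally likely states, $(0,\frac12,1)$ and $(0,1,\frac12)$ each cost $\frac13\ln2$, while their average costs $\frac14\ln3>\frac13\ln 2$.} Second, with several agents we bound the gain from adaptive protocols but do not determine it exactly.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:Z}]
Let $Z_j$ be the top of the support of the conditional distribution of $X=X(S)$ given $\cF_{j-1}$. It is the smallest $\cF_{j-1}$-measurable variable that is almost surely at least $X$. Hence $1\ge Z_1\ge\dots\ge Z_T\ge X$.

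Suppose that for some $j$ and $\varepsilon>0$ the event $A=\{\E[P\mid\cF_j]<Z_j-\varepsilon\}$ has positive probability. Consider the following deviation. The agent follows his equilibrium strategy unless he observes $A$ at the start of round $j$. In that case he draws a fictitious sequence $\hat S$ from the distribution of $S$ conditional on his first $j-1$ signals and on $X(S)>Z_j-\varepsilon$. From then on he plays as if his signals were $\hat S$.

The sequence $\hat S$ agrees with $S$ before round $j$, so he behaves throughout as an agent with signals $\hat S$ would. As long as he is not checked, his signals affect play only through his behavior. Given $(S,\hat S)$, he therefore receives a good unchecked with probability $X(\hat S)>Z_j-\varepsilon$. The deviation gains on $A$ and changes nothing elsewhere, a contradiction.

Finally, $q$ is at least the probability that he is checked and receives a good, which is $\bar p-\E X\ge\bar p-\E Z_T$.
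\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kappa}]
\textbf{Part 1.} Put $\tilde\rho=1-P$ and $Y_j=1-Z_j$. By Lemma \ref{lem:Z}, $Y_j$ is nondecreasing in $j$ and $\cF_{j-1}$-measurable, and $Y_j\ge\E[\tilde\rho\mid\cF_j]$. In particular $y=Y_1$ is a constant in $[\E\tilde\rho,1]$. Also $\rho(t)=\E[\tilde\rho\mid t]$ and $q\ge\E Y_T-\E\rho$.

If $y=0$, then $\rho=0$ and there is nothing to prove. Otherwise each ratio $Y_j/Y_{j-1}$ is $\cF_{j-1}$-measurable and at least one, so
\begin{align*}
\E Y_T-y&=\sum_{j=2}^T\E\Big[Y_{j-1}\Big(\frac{Y_j}{Y_{j-1}}-1\Big)\Big]
\ \ge\ \E\Big[\tilde\rho\sum_{j=2}^T\Big(\frac{Y_j}{Y_{j-1}}-1\Big)\Big]\\
&\ge(T-1)\,\E\Big[\tilde\rho\,\big((Y_T/y)^{1/(T-1)}-1\big)\Big]&&\text{(AM--GM)}\\
&\ge y\,\E\,\ell_T(\tilde\rho/y)&&(Y_T\ge\max\{\tilde\rho,y\})\\
&\ge y\,\E\,\ell_T(\rho/y).&&\text{(Jensen)}
\end{align*}

\textbf{Part 2.} If $y=0$, always allocate and never check. Let $y>0$ and $L=\{t:\rho(t)>0\}$. For $b\in L$, put
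\[
y_j(b)=y\,(\rho(b)/y)^{(j-1)/(T-1)},\qquad j=1,\dots,T,
\]
which rises from $y$ to $\rho(b)$. For $j\ge2$, define a measure on $L$ by
\[
\nu_j(\mathrm db)=\rho(b)\Big(\frac1{y_{j-1}(b)}-\frac1{y_j(b)}\Big)F(\mathrm db).
\]
These measures have total mass $\E\rho/y-F(L)\le1-F(L)$. Since $F$ is atomless, we can partition $\Theta\setminus L$ into sets $D_1,\dots,D_T$ with $F(D_j)=\nu_j(L)$ for $j\ge2$. Then $F(D_1)=1-\E\rho/y$. By matching quantiles, choose for each $j\ge2$ a map $\beta:D_j\to L$ that carries $F$ restricted to $D_j$ to $\nu_j$. Put $\beta(t)=t$ on $L$, and call $\beta(t)$ the \emph{label} of $t$.

\emph{Schedule.} In round 1, types outside $D_1$ are told their label. In each round $j$, types in $D_j$ are told their type. Types in $L$ are told their type in round $T$. All other signals say ``no news.''

\emph{Mechanism.} The agent reports his signal in every round and receives no feedback. If no type generates the reported sequence, he is rejected. Otherwise the sequence identifies a type $\hat t$. If $\hat t\in L$, he receives the good unchecked with probability $1-\rho(\hat t)$. If $\hat t\in D_j$, he is checked with probability $y_j(\beta(\hat t))$, read as $y$ when $j=1$, and he receives the good unless the check shows that $t\ne\hat t$.

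\emph{Incentives.} An honest agent who has learned that his type is outside $L$ wins for sure. Consider any other honest agent in round $j$, with label $b$. The types in $L\cup D_{j+1}\cup\dots\cup D_T$ have labels distributed according to
\[
F(\mathrm db)+\sum_{j'>j}\nu_{j'}(\mathrm db)=\frac{\rho(b)}{y_j(b)}F(\mathrm db).
\]
So his type is $b$ with probability $y_j(b)/\rho(b)$, and continued honesty is worth $1-y_j(b)$. If he first lies in round $j$, then $\hat t\ne t$ and he can win only unchecked. For $j=1$, no report gives more than $1-y$. For $j\ge2$, his earlier reports confine $\hat t$ to types with label $b$ in $L\cup D_j\cup\dots\cup D_T$, and none of these gives more than $1-y_j(b)$. A first lie is thus never profitable, whatever follows it.

\emph{Checks.} The checking probability is
\[
yF(D_1)+\sum_{j\ge2}\int y_j\dd\nu_j=y-\E\rho+\int_L\rho\sum_{j\ge2}\Big(\frac{y_j}{y_{j-1}}-1\Big)\dd F=\kappa_T(\rho,y).\qedhere
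\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:single}]
Consider the program
\begin{equation}\label{eq:prog}
\max\ \E[(t-R)(1-\rho)]-c\,\kappa_T(\rho,y)\quad\text{over }\rho:\Theta\to[0,1]\text{ and }y\in[\E\rho,1].
\end{equation}

\textbf{Step 1. The program is concave and has a solution.} The map $(z,y)\mapsto y\ell_T(z/y)$ is convex, so $\kappa_T$ is convex. The feasible set is compact when $\rho$ carries the weak* topology. The function $\kappa_T$ is lower semicontinuous at $(0,0)$ because it is nonnegative. It is lower semicontinuous where $y>0$ because it is convex and $L^1$-continuous in $\rho$, and continuous in $y$ uniformly in $\rho$.

\textbf{Step 2. Given $y$, the essentially unique optimal rule is $\rho_y$.} This is clear for $y=0$. Let $y>0$, $\tau=\tau(y)$ and $\eta=R+c-\tau\ge0$. Since $\E\rho_{\tau,y}$ is continuous in $\tau$, we have $\eta(y-\E\rho_y)=0$. Adding $\eta(y-\E\rho)\ge0$ to the objective gives a constant minus
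\[
\E\big[(t-\tau)\rho(t)+c\,y\,\ell_T(\rho(t)/y)\big].
\]
The derivative of $\ell_T$ is zero on $(0,1)$. For $z>1$ it is $Tz^{1/(T-1)}-(T-1)$, or $1+\ln z$ if $T=\infty$, which increases strictly from $1$. Hence for each $t\ne\tau$ the integrand has a unique minimizer in $[0,1]$, given by \eqref{eq:rule}. This proves the claim. The maximand in the proposition is therefore a partial maximum of a concave function, and so it is concave.

\textbf{Step 3. The value of \eqref{eq:prog} is $V_T$.} For finite $T$, part 1 of Lemma \ref{lem:kappa} shows that it is an upper bound. Part 2 shows that it is attained, because $\rho_y$ takes values in $\{0\}\cup[y,1]$. Since $\kappa_T\downarrow\kappa_\infty$, interchanging the suprema over $T$ and over $(\rho,y)$ gives the case $T=\infty$.
\end{proof}

The proof of Proposition \ref{prop:main} uses the following properties of pools.

\begin{lemma}\label{lem:pool}
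Let $0\le x\le\bar p$ and $r=1-\bar p$.
\begin{enumerate}
\item $B(x)$ grows with $x$, $Q\ge x$ outside $B(x)$, and $\int_{B(x)}(Q-x)\dd u=0$. The pool is empty if $x\le\operatorname{ess\,inf}P$.
\item $(1-x)\,m(x)\le r$.
\item If a random variable $\xi\in[0,1]$ equals $1$ on $\{P<x\}$ and satisfies $\E[(P-x)\xi]\ge0$, then $\E\xi\ge m(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Maximality gives $h(x)\ge\Pr(P\le x)$, so $Q>x$ on $(h(x),1)$. The defining equation then reads $\int_{B(x)}(Q-x)\dd u=0$. As $x$ falls, $(Q-x)^+$ rises and $\E(x-P)^+$ falls, so $h(x)$ rises while $l(x)$ falls. The rest of part 1 is immediate. For part 2, $(1-x)m(x)=\int_{B(x)}(1-Q)\dd u\le r$.

For part 3, put $\xi'=\xi\,\mathbf 1\{P\ge x\}$. Among weights in $[0,1]$ with a given mean, $\E[(P-x)^+\xi']$ is largest when the weight sits on the top quantiles. Hence
\[
\E(x-P)^+\le\E[(P-x)^+\xi']\le\int_{1-\E\xi'}^1(Q-x)^+\dd u .
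\]
By maximality of $h(x)$, we get $1-\E\xi'\le h(x)$. Thus $\E\xi=l(x)+\E\xi'\ge m(x)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
\textbf{Step 1. The lower bound.} Take $Z_1,\dots,Z_T$ from Lemma \ref{lem:Z} and put $Z_0=\bar p$, so that $Z_0\ge Z_1$. Fix $x\in(0,\bar p]$. The event $A=\{Z_T<x\}$ contains $\{P<x\}$, because $Z_T\le P$. It is the disjoint union of the events $A_j=\{Z_j<x\le Z_{j-1}\}$ for $j=1,\dots,T$. Each $A_j$ belongs to $\cF_{j-1}$, and on $A_j$ we have $\E[P\mid\cF_{j-1}]\ge Z_{j-1}\ge x$. Hence $\E[(P-x)\mathbf 1_A]\ge0$, and Lemma \ref{lem:pool} gives $\Pr(A)\ge m(x)$. Therefore
\[
q\ge\bar p-\E Z_T=\int_0^{\bar p}\Pr(Z_T<x)\dd x\ge C(P).
\]

\textbf{Step 2. The inside-out design.} Fix an allocation rule $p$ and an agent. Order his types lexicographically by $(P(t),t)$, and let $u(t)$ be the probability of a type that is at most $t$ in this order. Since $F$ is atomless, $u(t)$ is uniform and $P(t)=Q(u(t))$ almost surely. Choose levels
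\[
\bar p=x_0\ge x_1\ge\dots\ge x_T\ge0,\qquad x_T\le\operatorname{ess\,inf}P.
\]
Let $W_0=\Theta$ and $W_j=\{t:u(t)\in B(x_j)\}$ for $j\ge1$. These sets shrink to $W_T=\emptyset$. A type in $W_{j-1}\setminus W_j$ is told his type in round $j$ and ``no news'' in all other rounds.

Agents report their signals in every round and receive no feedback. An agent whose reported sequence is generated by no type receives nothing, and an arbitrary type is entered in his place. At the end the principal selects agents by applying $p$ to the reported types. A selected agent who announced $\hat t$ in round $j$ is checked with probability $(1-x_j/P(\hat t))^+$, read as zero if $P(\hat t)=0$. He receives a good unless he is found to have lied.

Suppose that the other agents are honest. A first lie in round $j$ leads either to an inconsistent sequence or to a false type announced in some round $j'\ge j$. It yields at most $x_{j'}\le x_j$. By Lemma \ref{lem:pool}, honesty yields $\E[P\mid W_j]=x_j$ to an agent who is still waiting. It yields $P(t)\ge x_j$, almost surely, to one who knows his type. So honesty is an equilibrium, and it implements $p$.

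A type informed in round $j$ is checked with probability $P(t)-x_j$. Summation by parts gives
\begin{equation}\label{eq:sum}
q=(x_0-x_1)+\sum_{j=2}^T(x_{j-1}-x_j)\,m(x_{j-1}).
\end{equation}
First take $x_j=\bar p(1-j/T)$. Since $m$ is nondecreasing, $(\bar p/T)\,m(x_{j-1})\le\int_{x_{j-1}}^{x_{j-2}}m$ for $j\ge 2$, and so $q\le\bar p/T+C(P)$. Next, for $r>0$, take $1-x_j=r^{1-j/T}$. By part 2 of Lemma \ref{lem:pool}, each of the $T$ terms in \eqref{eq:sum} is at most $r(r^{-1/T}-1)$. If $r=0$, taking all $x_j=1$ gives $q=0$. We use the better choice for each agent. Finally, $C(P)\le\int_0^{\bar p}r/(1-x)\dd x=r\ln(1/r)$. This proves part 2.

\textbf{Step 3. Rearrangement.} Take any design, and let $Q_i$ be the quantile function of $P_i$. Using $P_i$ and independent noise to break ties, construct independent uniform variables $U_i$ with $P_i=Q_i(U_i)$. Let $\pi_i(\mathbf u)$ be the probability that $i$ receives a good given $(U_1,\dots,U_n)=\mathbf u$. Then $\sum_i\pi_i\le k$ and $\E[\pi_i\mid U_i]=Q_i(U_i)$.

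The allocation rule $p(\mathbf t)=\pi(F_1(t_1),\dots,F_n(t_n))$ has interim probabilities $Q_i(F_i(t_i))$. These are nondecreasing and have the same distributions as the $P_i$. By the Hardy--Littlewood rearrangement inequality, $\E[t_iQ_i(F_i(t_i))]\ge\E[t_iP_i]$. By \eqref{eq:payoff} and Step 1, the design's payoff is therefore at most the objective of \eqref{eq:V} at this monotone rule. Conversely, Step 2 attains the objective of any rule up to $\sum_ic_i\bar p_i/T\le k\max_ic_i/T$. So $V_\infty$ is the supremum of the objective, both over all rules and over monotone ones, and the bound on $V_\infty-V_T$ holds.

\textbf{Step 4. The maximum is attained.} Take a maximizing sequence of rules $p^\nu$ with nondecreasing interim probabilities. Along a subsequence, $p^\nu$ converges weak* to a rule $p$. By Helly's theorem we may assume that each $P_i^\nu$ converges almost everywhere, necessarily to $P_i$. The allocation surplus converges, so it remains to show that $C(P_i)\le\liminf C(P_i^\nu)$.

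Fix $i$ and $x<\bar p_i$, and work in quantile space, where $Q^\nu\to Q$ almost everywhere. Pass to a subsequence along which $m^\nu(x)$ tends to its lower limit and the indicators of $B^\nu(x)$ converge weak* to some $\xi$. Then $\xi=1$ almost everywhere on $\{Q<x\}$, and $\int(Q-x)\xi\dd u=0$. Lemma \ref{lem:pool} gives $m(x)\le\int\xi\dd u=\liminf m^\nu(x)$. Fatou's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:two}]
In the given design some $P_i$ is not constant. Otherwise a lottery without checks would give the same allocation surplus, contradicting optimality. Let $\varphi_i=\operatorname{ess\,inf}P_i$. By \eqref{eq:static}, $q_i\ge\bar p_i-\varphi_i$.

Pass to the rearranged rule of Step 3 above, and implement it by Step 2 with $T=2$. An agent with constant $P_i$ needs no checks. For any other agent, choose $x_1\in(\varphi_i,\bar p_i)$ and $x_2=\varphi_i$. Since $m(x_1)\le r_i/(1-x_1)<1$, equation \eqref{eq:sum} gives a checking probability strictly below $\bar p_i-\varphi_i$.
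\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:adaptive}]
Let $\Lambda(y,z)=y+z\ln^+(z/y)$, with $\Lambda(0,0)=0$ and $\Lambda(0,z)=\infty$ for $z>0$. This function is jointly convex. For any random variable $\rho\in[0,1]$,
\begin{equation}\label{eq:mono}
y\mapsto\E\Lambda(y,\rho)\quad\text{is nondecreasing for }y\ge\E\rho,
\end{equation}
because its right derivative is $1-\E[\rho\,\mathbf 1\{\rho>y\}]/y$. For designs, Lemma \ref{lem:kappa} and \eqref{eq:mono} give $q\ge\kappa_T(\rho,y)\ge\kappa_\infty(\rho,y)\ge\kappa_\infty(\rho,r)$. (A one-round design is a special two-round design.)

Now fix an equilibrium of an adaptive protocol and an agent with type $t$. His private history $g$ lists events of three kinds: notices from the principal, his own messages, and outcomes of his experiments. Notices include requests and announcements of experiments. We add a final notice that communication is over, which cannot affect his behavior. We consider only histories of positive probability.

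The type $t$ enters the probability of a path of play only through the outcome probabilities of his own experiments, and $g$ records these experiments and their outcomes. So, given $g$, the type is independent of the other types and of everything else that has happened.

Let $\rho_g(t)$ be his rejection probability given $g$ and $t$. Let $1-Y(g)$ be the largest probability given $g$, over his continuation strategies, that he receives a good without ever being checked. Equilibrium requires
\begin{equation}\label{eq:IC}
\E[\rho_g(t)\mid g]\le Y(g).
\end{equation}
We claim that $\Phi(g)=\E[\Lambda(Y(g),\rho_g(t))\mid g]$ is a submartingale. Let $g'$ be $g$ followed by the next event. In all cases $\rho_g(t)=\E[\rho_{g'}(t)\mid g,t]$.

\emph{The next event is an outcome.} Given $g$, his type and the noise in his present and future experiments are independent of the rest of the state of play. If he is never checked, they affect play only through his messages. For the purpose of winning unchecked they are thus only a randomizing device, and $Y(g')=Y(g)$ for every outcome. Jensen's inequality, conditional on $(g,t)$, gives $\E[\Phi(g')\mid g]\ge\Phi(g)$.

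\emph{The next event is a notice or his own message.} Then $g'$ is independent of $t$ given $g$. Put $\bar y=\E[Y(g')\mid g]$. For a notice, $\bar y=Y(g)$, since he can optimize separately after each notice. For his own message, $\bar y\ge Y(g)$, since sending it only removes options. By Jensen's inequality conditional on $(g,t)$, and then by \eqref{eq:mono} and \eqref{eq:IC},
\[
\E[\Phi(g')\mid g]\ge\E[\Lambda(\bar y,\rho_g(t))\mid g]\ge\Phi(g).
\]

At a final history, his probability of winning unchecked is $1-Y(g)$ whatever his type, even if the remaining checks reveal types. Thus $\rho_g(t)\le Y(g)$ and $\Phi(g)=Y(g)$. The expectation of $Y$ at the end is the probability that he is rejected or checked, which is at most $r+q$. Using \eqref{eq:mono} and \eqref{eq:IC} at the empty history,
\[
r+q\ge\Phi(\emptyset)\ge\E\Lambda(r,\rho)=r+\kappa_\infty(\rho,r).
\]
With one agent, the principal's payoff is therefore at most the value of \eqref{eq:prog} for $T=\infty$, which is $V_\infty$.
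\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:best}]
The rule is deterministic, with $r_i=r=(n-k)/n$ and $\operatorname{ess\,inf}P_i=0$. Parts 1 and 2 follow from \eqref{eq:static} and Proposition \ref{prop:main}.

For part 3, an agent at quantile $u$ is rejected with probability $\rho(u)=\Pr(M>u)$, where $M$ is the $(n-k)$th lowest of $n-1$ independent uniform variables. By Proposition \ref{prop:adaptive},
\[
q_i\ge\int_0^1\rho\ln\frac\rho r\dd u=r\ln\frac1r-\int_0^1\rho\ln\frac1\rho\dd u .
\]
The last integral is the cumulative residual entropy of $M$, which is known to be at most the standard deviation of $M$. We recall the argument. The variable $G=-\ln\rho(M)$ is standard exponential, so $\operatorname{Cov}(\mathbf 1\{M>u\},G)=\rho(u)\ln(1/\rho(u))$. Integrating over $u$ and applying the Cauchy--Schwarz inequality,
\[
\int_0^1\rho\ln\frac1\rho\dd u=\operatorname{Cov}(M,G)\le\sqrt{\operatorname{Var}M}=\frac1n\sqrt{\frac{k(n-k)}{n+1}} .
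\]
Since $\ln\frac n{n-k}\ge\frac kn$, the right side is at most $\sqrt H/n$. Summing over agents gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:many}]
Maximize the sum of the agents' objectives in \eqref{eq:prog}, with $T=\infty$, subject to $\sum_i(1-\E\rho_i)\le k$. By Proposition \ref{prop:adaptive}, the value $\bar V$ of this program is at least $V^*$. As in the proof of Proposition \ref{prop:single}, the program is concave and has a solution $(\rho_i,y_i)_i$. The added constraint is slack at $\rho_i\equiv y_i=1$, so it has a Lagrange multiplier $\lambda\ge0$. Each $(\rho_i,y_i)$ then solves \eqref{eq:prog} with reserve value $R+\lambda$, and so $\rho_i$ has the form \eqref{eq:rule} for $T=\infty$.

Run the $T$-round design of Lemma \ref{lem:kappa} for each $(\rho_i,y_i)$, but postpone the checks. Say that agent $i$ is \emph{approved} if that design would give him a good, subject to any check. Approvals are independent, and their probabilities sum to at most $k$.

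We use the following result of \citet{Al}, his ``conservative magician.'' Given independent events whose probabilities sum to at most $k$, one can go through them in order and declare each eligible or not, using only earlier outcomes and private randomness, so that two things hold. At most $k$ eligible events occur, and each event is eligible with probability at least $\gamma=1-1/\sqrt{k+3}$. By discarding eligibility at random we can make this probability exactly $\gamma$.

Apply this to the approvals after all reports are in, and carry out the checks and allocations of eligible agents only. An agent's eligibility is independent of his own signals and reports. All his payoffs are therefore multiplied by $\gamma$, and honesty remains an equilibrium. The principal obtains
\[
\gamma\sum_i\big\{\E[(t_i-R)(1-\rho_i)]-c_i\,\kappa_T(\rho_i,y_i)\big\},
\]
which tends to $\gamma\bar V\ge\gamma V^*$ as $T\to\infty$.
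\end{proof}

\end{document}
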